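# Corrected Instrument Model Averaging: How Strong Must the Instruments Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric instrument model averaging combines the marginal regressions of an endogenous variable on $d$ instruments. Its oracle variance is $\sigma^2/\mu^2$, where $\mu^2$ is the second moment of the optimal average. Suppose that the marginal regressions have Hölder smoothness $r>1/2$, and that the optimal weights have at most $p$ nonzero entries and $\ell_1$ norm at most $A$, with $2\le A\le p$. Put $s=\min(p,\lfloor A^2\rfloor)$. For i.i.d. data with homoskedastic structural errors and bounded low-order conditional moments, we construct an estimator with an asymptotically normal $t$-statistic and at least oracle precision whenever
$$s\log(ed/s)+An^{1/(2r+1)}=o(n\mu^2).$$
No eigenvalue, irrepresentability or density condition is needed. Conversely, when $n\mu^2\to\infty$ and $\mu$ is below a fixed constant, no estimator has oracle precision uniformly if this condition fails. The estimator uses convex programs with exponentially many groups of coefficients. A version with $O(d\log n)$ groups works when the first term is replaced by $\min\{d,A^2\log(dn)\}$.

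**Keywords:** Instrumental variable, Marginal regression, Minimax lower bound, Model averaging, Weak instruments.

## 1 Introduction

The precision of an instrumental variable (IV) estimator depends on how much of the endogenous variable the first stage explains. Many instruments and nonlinear fits can explain more, but the first stage then becomes harder to learn. Model averaging is one response (Kuersteiner and Okui, 2010). Chen, Jiang and Li (2023) proposed nonparametric instrument model averaging (NIMA), which fits one curve per instrument and combines the curves linearly, as Li et al. (2015) and Chen et al. (2018) did for forecasting. They proved asymptotic normality when the number of active instruments is fixed. When that number $p$ diverges they obtained an error bound, under eigenvalue and irrepresentability conditions and for $p=o(n^{r/(2r+1)})$.

Other guarantees come from treating the first stage as a sparse regression. Belloni et al. (2012) did so for linear dictionaries and Fan and Zhong (2018) for additive models. With strong instruments and sample splitting, any $L_2$-consistent first stage suffices (Chen, Chen and Lewis, 2020). The optimal average is an additive function whose $p$ components have Hölder constants summing to $O(A)$. If we ask for a squared first-stage error of $o(\mu^2)$, the rates for such functions (Suzuki and Sugiyama, 2013; Yang and Tokdar, 2015; Tan and Zhang, 2019) lead at best to the requirement
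$$p\log(ed/p)+p(A/p)^{2/(2r+1)}n^{1/(2r+1)}=o(n\mu^2).\tag{1}$$
Mikusheva and Sun (2022) give a sharp strength threshold for a different question, consistency with many unrestricted linear instruments.

We show, under the smoothness and moment conditions of Section 2, that the nonparametric cost is only $An^{1/(2r+1)}$ when $A\le p$. This improves the second term of (1) by the factor $(p/A)^{(2r-1)/(2r+1)}$. We also prove that the resulting condition is necessary for $2\le A\le p$, when $n\mu^2\to\infty$ and $\mu$ is below a constant. The gain is possible because a marginal regression can be estimated equally well however small its weight is. The accumulated error of the marginal fits then lies in a small ellipsoid and can itself be estimated cheaply.

Several ingredients are borrowed. Correcting a combination of univariate fits resembles the "polish" of Chatterjee et al. (2025), and exploiting a small correction is familiar from transfer learning (Li et al., 2022). The cap $A^2$ on the effective sparsity comes from Maurey's sampling argument (Pisier, 1981), as in aggregation theory (Tsybakov, 2003). Our penalty uses an inequality of Bercu and Touati (2008) and the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). The second stage combines split-sample IV (Angrist and Krueger, 1995) with the sequential normalisation of Luedtke and van der Laan (2016).

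## 2 Methods

We observe $n$ independent copies of $(Y,X,\mathbb Z)$, where $\mathbb Z=(Z_1,\dots,Z_d)^\top\in[0,1]^d$ and
$$Y=X\beta+\epsilon,\qquad X=m(\mathbb Z)+e,\qquad m(\mathbb Z)=E(X\mid\mathbb Z).$$
The law of an observation may change with $n$. Write $\langle f,g\rangle=E(fg)$ and $\|f\|^2=Ef^2$, and let $|\cdot|$ be the Euclidean norm. A bold letter such as $\mathbf m$ denotes the vector of sample values of the corresponding function.

Let $m_k(Z_k)=E(X\mid Z_k)$, and let $\bar m=\sum_k\omega_k^*m_k$ be the $L_2$ projection of $X$ on the span of $m_1,\dots,m_d$. Put $\mu=\|\bar m\|$ and suppose $\mu>0$. If $\mathbf U=(\langle m_k,m_l\rangle)$ is invertible and $\mathbf v=(\langle m_k,X\rangle)$, then $\mu^2=\mathbf v^\top\mathbf U^{-1}\mathbf v$. Thus $\sigma^2/\mu^2$ is the variance in Theorem 3 of Chen, Jiang and Li (2023). Since $\|m_k\|^2=\langle m_k,X\rangle=\langle m_k,\bar m\rangle$,
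$$\|m_k\|\le\mu,\qquad \mu^2=\sum_k\omega_k^*\|m_k\|^2,\qquad \|\boldsymbol\omega^*\|_1\ge1.\tag{2}$$

In the following conditions $r>1/2$, $L>0$ and $\kappa\ge2$ are fixed, while $A$ and $p\le d$ may vary with $n$.

**(C1)** $E(\epsilon\mid\mathbb Z)=0$, $E(\epsilon^2\mid\mathbb Z)=\sigma^2>0$ and $E(|\epsilon|^3\mid\mathbb Z)\le\kappa\sigma^3$.

**(C2)** $E(X^2\mid\mathbb Z)\le1$.

**(C3)** Every $m_k$ has a version in $\mathbb H(r,L)$. This is the set of functions on $[0,1]$ whose derivative of order $\lceil r\rceil-1$ is Hölder with exponent $r-\lceil r\rceil+1$ and constant $L$.

**(C4)** Some optimal weight vector $\boldsymbol\omega^*$ has at most $p$ nonzero entries and $\|\boldsymbol\omega^*\|_1\le A$.

**(C4')** Condition (C4) holds with nonnegative weights.

Any known bound in (C2) can be reduced to 1 by rescaling $X$. Note that (C2) gives $|m|\le1$ and $\mu\le1$. The instruments may be discrete and arbitrarily dependent, $\mathbf U$ may be singular, and $m$ need not be additive or smooth. Chen, Jiang and Li impose Bernstein conditions in high dimensions. Ours involve only low moments but condition on all of $\mathbb Z$, so neither set of moment conditions contains the other.

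### 2.1 Marginal Instrument Model: Single IV

Fix integers $R\ge r$ and $N\ge3$. Divide the first $3N$ observations into consecutive sets $I_1,I_2,I_3$ of size $N$. For $l\ge0$, let $\mathbf P_{kl}$ be the orthogonal projector in $\mathbb R^{3N}$ onto the vectors $(g(Z_{ki}))_{i\le3N}$, where $g$ is a polynomial of degree below $R$ on each of the $2^l$ dyadic subintervals of $[0,1]$. With $\tilde X_i=3X_i1(i\in I_1)$, define
$$\hat{\mathbf m}_{kl}=\mathbf P_{kl}\tilde{\mathbf X},\qquad
\mathbf Q_{kl}=\mathbf P_{kl}+\sum_{j\ge1}\frac{2^{-j/2}}{j+1}(\mathbf P_{k,l+j}-\mathbf P_{k,l+j-1}).$$
The ranges of the projectors are nested, so only finitely many terms are nonzero. The matrix $\mathbf Q_{kl}$ describes where the error of the marginal fit lies. Below, $C$ denotes constants depending only on $r,R,L$.

**Lemma 1.** *Under (C2) and (C3), $\mathbf Q_{kl}$ has operator norm at most 1 and $\operatorname{tr}\mathbf Q_{kl}^2\le2R2^l$. Moreover $\mathbf m_k-\hat{\mathbf m}_{kl}=\mathbf Q_{kl}\boldsymbol\gamma_{kl}$, where $\boldsymbol\gamma_{kl}$ depends on the data only through the instruments and $\tilde{\mathbf X}$, and*
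$$E|\mathbf P_{kl}\boldsymbol\gamma_{kl}|^2\le3R2^l,\qquad |(\mathbf I-\mathbf P_{kl})\boldsymbol\gamma_{kl}|^2\le CN2^{-2rl}.$$

### 2.2 Corrected Model Averaging: High-dimensional IV

A candidate model is specified by integers $1\le q\le N$, $0\le l\le\log_2N$ and $0\le a<N$, and by indices $1\le k_1\le\dots\le k_q\le d$. Repeated indices allow for large weights.

- If $a\ge1$, let $\boldsymbol\Pi$ project onto the span of $\hat{\mathbf m}_{k_1l},\dots,\hat{\mathbf m}_{k_ql}$, and put $\lambda=\sqrt{a/q}$.
- If $a=0$, let $\boldsymbol\Pi$ project onto the sum of the ranges of $\mathbf P_{k_1l},\dots,\mathbf P_{k_ql}$, and put $\lambda=1$. These ordinary additive candidates are needed only when $A>p$.

The candidate has the design matrix and complexity
$$\mathbf F=[\boldsymbol\Pi,\ \lambda(\mathbf I-\boldsymbol\Pi)\mathbf Q_{k_1l},\ \dots,\ \lambda(\mathbf I-\boldsymbol\Pi)\mathbf Q_{k_ql}],\qquad
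\Delta_F=\log\binom{d+q-1}{q}+4\log N.$$
For $a\ge1$, the first block produces a model average and the other blocks correct it. Counting candidates gives $\sum_Fe^{-\Delta_F}\le1/N$.

Let $\mathbf V$ be diagonal with entries $4+2X_i^21(i\in I_2)$, and define the norm
$$\operatorname{pen}_F(\boldsymbol\theta)=\big(|\boldsymbol\theta|^2+\boldsymbol\theta^\top\mathbf F^\top\mathbf V\mathbf F\boldsymbol\theta\big)^{1/2}\big(\operatorname{tr}\mathbf F^\top\mathbf V\mathbf F+2\Delta_F\big)^{1/2}.$$
We maximise the concave function
$$\sum_{i\in I_2}g_iX_i-\sum_{i\in I_3}|g_i-u_i|-2\sum_F\operatorname{pen}_F(\boldsymbol\theta_F),\qquad \mathbf g=\sum_F\mathbf F\boldsymbol\theta_F,\tag{3}$$
over all coefficients $\boldsymbol\theta_F$ and all $\mathbf u=(u_i)_{i\in I_3}$ with $|\mathbf u|\le1$. This criterion is a lower confidence bound for $\sum_{I_3}u_im(\mathbb Z_i)$. Denote its supremum by $\Lambda_N$.

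If $\Lambda_N$ is attained and exceeds $2\log N$, take $\mathbf u$ from the maximiser of smallest Euclidean norm. While the largest absolute entry of the current $\mathbf u$ exceeds $|\mathbf u|/\log N$, replace that entry by zero. If the result $\bar{\mathbf u}$ is nonzero, set $w_i=\sqrt N\bar u_i/|\bar{\mathbf u}|$ for $i\in I_3$. In every other case set $w_i=0$ on $I_3$.

Carry out this construction for $N_1=\lfloor n/3\rfloor$ and $N_{j+1}=\lfloor2N_j/3\rfloor$, for as long as $N_j\ge3$. The resulting sets $I_3$ are disjoint, and we call them blocks. Put $w_i=0$ outside the blocks. The corrected estimator and its companion estimates are
$$\hat\beta=\frac{\mathbf w^\top\mathbf Y}{\mathbf w^\top\mathbf X},\qquad \hat\mu=\frac{\mathbf w^\top\mathbf X}{n},\qquad \hat\sigma^2=\frac{|\mathbf Y-\mathbf X\hat\beta|^2}{n},$$
with $\hat\beta=0$ if its denominator vanishes. They do not use $p$, $A$, $L$ or $\mu$, and they use $r$ only through the bound $R$.

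Let $s=\min(p,\lfloor A^2\rfloor)$ under (C4). Under (C4') take instead $s=\min(p,\lfloor A\rfloor)$. Define
$$D_n=s\log(ed/s)+\min\{A,\ p(A/p)^{2/(2r+1)}\}\,n^{1/(2r+1)}.$$
The minimum equals $A$ when $A\le p$. Our only growth condition is the following.

**(C5)** $D_n=o(n\mu^2)$.

**Theorem 1.** *Under (C1) to (C3), (C4) or (C4'), and (C5), as $n\to\infty$,*
$$\frac{\sqrt n\,\hat\mu(\hat\beta-\beta)}{\hat\sigma}\xrightarrow{D}N(0,1),\qquad \frac{\hat\sigma}{\sigma}\xrightarrow{P}1,\qquad \frac{\hat\mu}{\mu}\ge1-o_p(1).$$
*If in addition $\|m\|/\mu\to1$, then $\sqrt n\mu(\hat\beta-\beta)/\sigma\xrightarrow{D}N(0,1)$.*

All proofs are in the supplementary material. By Theorem 1, the usual confidence interval is valid and asymptotically no longer than the one based on the unknown instrument $\bar m$. When $\|m\|/\mu\to1$, the estimator attains the bound of Chamberlain (1987).

For comparison with Chen, Jiang and Li (2023), take $A=\|\boldsymbol\omega^*\|_1$. Let $\rho$ be their lower bound for the eigenvalues of the active block of $\mathbf U$, and put $a_n=\{\log(dn)/n\}^{r/(2r+1)}$. Then $\mu^2\ge\rho$ by (2), and $\mu^2\ge\rho|\boldsymbol\omega^*|^2$.

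- For fixed $d$ we have $A/\mu^2\le\sqrt d/\rho$, so (C5) holds if $\rho\gg n^{-2r/(2r+1)}$. Their Theorem 3 requires $\rho\gg n^{-r/\{3(2r+1)\}}$.
- Their Theorems 4 and 5 require $(p+\sqrt pA)a_n/\rho\to0$. Since then $D_n/n\le(p+A)a_n^2$, this gives $D_n/(n\mu^2)=o(a_n)$, which is more than (C5) asks.
- Their Theorem 5 gives the rate $\rho^{-1}\sqrt{p\log(dn)/n}/|\boldsymbol\omega^*|$. Our rate $1/(\sqrt n\mu)$ is smaller by a factor of at least $\sqrt{p\log(dn)/\rho}$, and comes with a limit distribution for diverging $p$.

These statements concern the corrected estimator of $\beta$. We make no claim about recovering the weights, which need not be unique here.

### 2.3 Corrected Model Averaging: Non-sparse Weights

A much shorter list of candidates suffices if sparsity is not exploited. Let $\boldsymbol\Pi_{kl}$ project onto the span of $\hat{\mathbf m}_{kl}$, and $\boldsymbol\Pi_l$ onto the span of $\hat{\mathbf m}_{1l},\dots,\hat{\mathbf m}_{dl}$. In (3), use only the matrices
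$$\boldsymbol\Pi_{kl},\quad \mathbf Q_{kl},\quad \boldsymbol\Pi_l,\quad(\mathbf I-\boldsymbol\Pi_l)\mathbf Q_{kl},\qquad k\le d,\ \ l\le\log_2N,$$
each with $\Delta_F=\log d+4\log N$. There are $O(d\log N)$ of them, and again $\sum_Fe^{-\Delta_F}\le1/N$.

**Theorem 2.** *With this list, the conclusions of Theorem 1 hold under (C1) to (C3), provided that $\|\boldsymbol\omega^*\|_1\le A$ and*
$$\min\{d,A^2\log(dn)\}+An^{1/(2r+1)}=o(n\mu^2).\tag{4}$$

Under (C4) with $A\le p=d$, the left side of (4) is within a factor $O(\log(dn))$ of $D_n$. It has the same order as $D_n$ if $A^2\ge d$, or if $A^2\le d^{1-c}$ and $d\ge n^c$ for some $c>0$.

### 2.4 Corrected Model Averaging: Optimality

Let $\mathcal P_n$ be the set of laws satisfying (C1) to (C4) and $\mu\ge\mu_n$. Theorem 3 and Corollary 1 also hold when (C4') is used in the definitions of both $\mathcal P_n$ and $D_n$. We assume the following.

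**(C6)** $2\le A\le p\le d$, $\ \mu_n\le\min(1,L)/4$, and $n\mu_n^2\to\infty$.

**Theorem 3.** *Suppose (C6) holds and $n\mu_n^2\le KD_n$ for a constant $K$. For every $t>0$ there is $\delta=\delta(t,K,r,L)>0$ such that every sequence of estimators $\tilde\beta$ satisfies*
$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal P_n}P\big(\sqrt n\mu_n|\tilde\beta-\beta|\le t\sigma\big)\le2\Phi(t)-1-\delta,\tag{5}$$
*where $\Phi$ is the standard normal distribution function.*

Theorem 1 applies along every sequence of laws, and Theorem 3 applies along subsequences. Together they give the exact threshold.

**Corollary 1.** *Assume (C6) and fix $t>0$. Estimators with*
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_n}P\big(\sqrt n\mu|\tilde\beta-\beta|\le t\sigma\big)\ge2\Phi(t)-1$$
*exist if and only if $s\log(ed/s)+An^{1/(2r+1)}=o(n\mu_n^2)$.*

For nonnegative weights the threshold has order $A\{\log(ed/A)+n^{1/(2r+1)}\}$, whatever the number $p\ge A$ of active instruments.

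The improvement over (1) cannot be obtained from additive structure alone. Let $\mathcal Q_n\supset\mathcal P_n$ consist of the laws satisfying (C1) and (C2) for which there is a function $f=\sum_kf_k(Z_k)$, with at most $p$ nonzero terms, such that
$$f_k\in\mathbb H(r,L_k),\qquad\sum_kL_k\le AL,\qquad\langle f,X\rangle=\|f\|^2\ge\mu_n^2.$$

**Proposition 1.** *Assume (C6) and $p\le A\sqrt n$. If $n\mu_n^2\le Kp(A/p)^{2/(2r+1)}n^{1/(2r+1)}$, then (5) holds with $\mathcal Q_n$ in place of $\mathcal P_n$.*

For example, take $r=3$, $d=n$, $p\asymp n^{0.95}$, $A\asymp n^{0.8}$ and a small constant $\mu_n$. Then $D_n=o(n)$ and Theorem 1 applies. The second term of (1) has order $n^{1.05}$, so oracle precision is impossible over $\mathcal Q_n$. The conditions of Chen, Jiang and Li would require $p=o(n^{3/7})$.

When $A/p\to\infty$, Theorem 1 still holds, but we do not prove that (C5) is necessary. Our lower bounds use discrete instruments, which the model permits.

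## SUPPLEMENTARY MATERIAL

### S.1 Proof of Lemma 1

Drop the index $k$ from the projectors. The matrices $\mathbf P_l$ and $\mathbf P_{l+j}-\mathbf P_{l+j-1}$, $j\ge1$, are mutually orthogonal projectors of ranks at most $R2^l$ and $R2^{l+j}$. This gives the bounds on $\mathbf Q_{kl}$.

Taylor's theorem gives $|(\mathbf I-\mathbf P_j)\mathbf m_k|^2\le3NL^22^{-2rj}$ for every $j$. In particular $\mathbf P_j\mathbf m_k\to\mathbf m_k$, so the required identity holds with
$$\boldsymbol\gamma_{kl}=\mathbf P_l(\mathbf m_k-\tilde{\mathbf X})+\sum_{j\ge1}2^{j/2}(j+1)(\mathbf P_{l+j}-\mathbf P_{l+j-1})\mathbf m_k.$$
Since $r>1/2$, the sum has squared length at most
$$3NL^2\sum_{j\ge1}2^j(j+1)^22^{-2r(l+j-1)}\le CN2^{-2rl}.$$

Permuting each triple $\{i,N+i,2N+i\}$ at random preserves the law of the data and only relabels the coordinates of $\mathbf P_l$. We may therefore suppose that the values $Z_{ki}$ are drawn first, and that a random member of each triple is then assigned to $I_1$. Given these values, $\tilde{\mathbf X}$ has mean $\mathbf m_k$ and independent triples. The second-moment matrix of each triple is diagonal, with entries at most 3. Hence $E|\mathbf P_l(\tilde{\mathbf X}-\mathbf m_k)|^2\le3E\operatorname{tr}\mathbf P_l\le3R2^l$. ∎

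### S.2 Auxiliary lemmas

**Lemma 2.** *Under (C2), for either list of candidates, with probability at least $1-1/N$,*
$$\sum_{i\in I_3}w_im(\mathbb Z_i)\ge\sqrt N(\Lambda_N-2\log N)_+.$$

*Proof.* Let $\xi_i$ equal $0$ on $I_1$, $X_i$ on $I_2$ and $-m(\mathbb Z_i)$ on $I_3$. Fix a candidate and put $\mathbf M=\mathbf F^\top\mathbf V\mathbf F$. We first show that, with probability at least $1-e^{-\Delta_F}$,
$$\boldsymbol\xi^\top\mathbf F(\mathbf I+\mathbf M)^{-1}\mathbf F^\top\boldsymbol\xi\le\operatorname{tr}\mathbf M+2\Delta_F.\tag{6}$$

This event depends on $\mathbf F$ only through $\boldsymbol\Gamma=\mathbf F\mathbf F^\top$, because $\mathbf F(\mathbf I+\mathbf M)^{-1}\mathbf F^\top=(\mathbf I+\boldsymbol\Gamma\mathbf V)^{-1}\boldsymbol\Gamma$. Swapping observations $N+i$ and $2N+i$ only permutes the rows and columns of $\boldsymbol\Gamma$. So we may suppose that $\mathbf F$ is computed first, and that fair coins then decide which member of each pair belongs to $I_2$. Condition on all instruments and on $(X_i)_{i\in I_1}$, which fixes $\mathbf F$.

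Fix $\mathbf g\in\mathbb R^{3N}$. A pair with members $i\in I_2$ and $i'\in I_3$ contributes $W=g_iX_i-g_{i'}m(\mathbb Z_{i'})$ to $\boldsymbol\xi^\top\mathbf g$. These contributions are independent and centred. By (C2),
$$W^2+EW^2\le2g_i^2X_i^2+2g_{i'}^2+2(g_i^2+g_{i'}^2)\le V_{ii}g_i^2+V_{i'i'}g_{i'}^2.$$
For real $x$ we have $e^{-x+x^2/2}\ge1-x+x^2/2\ge(1+x+x^2/2)^{-1}$. Thus $Ee^{W-W^2/2}\le1+EW^2/2\le e^{EW^2/2}$, and so
$$E\exp(\boldsymbol\xi^\top\mathbf g-\mathbf g^\top\mathbf V\mathbf g/2)\le1.$$
Set $\mathbf g=\mathbf F\boldsymbol\theta$ and integrate over $\boldsymbol\theta\sim N(0,\mathbf I)$ to obtain
$$E\Big[\det(\mathbf I+\mathbf M)^{-1/2}\exp\{\boldsymbol\xi^\top\mathbf F(\mathbf I+\mathbf M)^{-1}\mathbf F^\top\boldsymbol\xi/2\}\Big]\le1.$$
Markov's inequality and $\log\det(\mathbf I+\mathbf M)\le\operatorname{tr}\mathbf M$ give (6).

By a union bound and Cauchy–Schwarz, with probability at least $1-1/N$ we have $\boldsymbol\xi^\top\mathbf F\boldsymbol\theta\le\operatorname{pen}_F(\boldsymbol\theta)$ for all $\mathbf F$ and $\boldsymbol\theta$. Since $|m|\le1$, criterion (3) is then at most
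$$\sum_{I_3}u_im(\mathbb Z_i)-\sum_F\operatorname{pen}_F(\boldsymbol\theta_F).$$
This tends to $-\infty$ as the coefficients grow. Hence the supremum is attained, and the maximiser satisfies $\sum_{I_3}u_im(\mathbb Z_i)\ge\Lambda_N$.

Deleting an entry with $|u_i|>|\mathbf u|/\log N$ reduces $|\mathbf u|$ by at least $u_i^2/(2|\mathbf u|)\ge|u_i|/(2\log N)$. The deleted entries therefore have total absolute value at most $2\log N$. If $\Lambda_N>2\log N$, it follows that
$$\sum_{I_3}\bar u_im(\mathbb Z_i)\ge\Lambda_N-2\log N>0,\qquad 0<|\bar{\mathbf u}|\le1,$$
which proves the claim. Otherwise $w_i=0$ on $I_3$ and the claim is trivial. ∎

**Lemma 3.** *Assume (C4) or (C4'), and let $0<\eta<1$. There is $f=\sum_{j=1}^qc_jm_{k_j}$ with $q\le3s/\eta^2$, $|c_j|\le2A/q$ and $\|f-\bar m\|\le\eta\mu$. If $s=p$, one can take $q=2p$.*

*Proof.* If $s=p$, split each nonzero $\omega_k^*$ into $\lceil p|\omega_k^*|/A\rceil$ equal parts. There are at most $2p$ parts, each of size at most $A/p$. Add zero terms until $q=2p$.

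Otherwise draw the $k_j$ independently with probabilities $|\omega_k^*|/\|\boldsymbol\omega^*\|_1$, and put $c_j=\operatorname{sign}(\omega_{k_j}^*)\|\boldsymbol\omega^*\|_1/q$. The mean of $\|f-\bar m\|^2$ over the draws is at most $(A/q)\sum_k|\omega_k^*|\|m_k\|^2$. By (2), this is at most $A^2\mu^2/q$ under (C4) and $A\mu^2/q$ under (C4'). Take $q=\lceil A^2/\eta^2\rceil$ or $q=\lceil A/\eta^2\rceil$, respectively. ∎

**Lemma 4.** *Under the assumptions of Theorem 1 or 2, with the corresponding list, if $N\asymp n$ then $\Lambda_N\ge\{1-o_p(1)\}\sqrt N\mu$.*

*Proof.* In either case $n^{1/(2r+1)}=o(n\mu^2)$, so $\log N=o(\sqrt N\mu)$. Fix $0<\eta<1$. We first find a nonrandom $f$ in the span of the $m_k$, and coefficients $\boldsymbol\theta_F$, such that
$$\|f-\bar m\|\le\eta\mu,\qquad\mathbf f=\sum_F\mathbf F\boldsymbol\theta_F,\qquad E\sum_F\operatorname{pen}_F(\boldsymbol\theta_F)=o(N\mu^2).\tag{7}$$
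All coefficients below depend only on the instruments and $\tilde{\mathbf X}$. Given these, the entries of $\mathbf V$ have mean at most 6. Cauchy–Schwarz therefore gives
$$E\operatorname{pen}_F(\boldsymbol\theta)\le\big(E|\boldsymbol\theta|^2+6E|\mathbf F\boldsymbol\theta|^2\big)^{1/2}\big(6E\operatorname{tr}\mathbf F\mathbf F^\top+2\Delta_F\big)^{1/2}.\tag{8}$$

*Theorem 1 with $A\le p$.* Take $f$ from Lemma 3. Use the single candidate with its indices, with $a=\lceil A\rceil$, and with $J=2^l$ the largest power of two not exceeding $N^{1/(2r+1)}$. Put
$$\boldsymbol\theta=(\mathbf f,\ c_1\boldsymbol\gamma_{k_1l}/\lambda,\ \dots,\ c_q\boldsymbol\gamma_{k_ql}/\lambda).$$
Since $(\mathbf I-\boldsymbol\Pi)\hat{\mathbf m}_{k_jl}=0$, Lemma 1 gives
$$\mathbf F\boldsymbol\theta=\boldsymbol\Pi\mathbf f+(\mathbf I-\boldsymbol\Pi)\sum_jc_j(\mathbf m_{k_j}-\hat{\mathbf m}_{k_jl})=\mathbf f.$$
Also $E|\boldsymbol\gamma_{kl}|^2\le CJ$ and $\sum_jc_j^2/\lambda^2\le4A$. Hence
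$$E|\boldsymbol\theta|^2\le12N\mu^2+CAJ,\qquad\operatorname{tr}\mathbf F\mathbf F^\top\le q+2aRJ.$$

*Theorem 1 with $A>p$.* Now $s=p$ and $q=2p$. Take $a=0$, and let $J=2^l$ be the largest power of two not exceeding $(NA^2/p^2)^{1/(2r+1)}$. In $\boldsymbol\theta$, replace $\boldsymbol\gamma_{kl}$ by $(\mathbf I-\mathbf P_{kl})\boldsymbol\gamma_{kl}$. We still have $\mathbf F\boldsymbol\theta=\mathbf f$, because $(\mathbf I-\boldsymbol\Pi)\mathbf Q_{k_jl}\mathbf P_{k_jl}=0$. Then
$$E|\boldsymbol\theta|^2\le12N\mu^2+C(A^2/p)NJ^{-2r}\le12N\mu^2+CpJ,\qquad\operatorname{tr}\mathbf F\mathbf F^\top\le6pRJ.$$

In both cases $q,a,J=O(D_n)=o(N)$, so the candidate is on the list for large $n$. The function $x\log\{e(1+d/x)\}$ is increasing and $q\le3s/\eta^2$, so
$$\Delta_F\le q\log\{e(1+d/q)\}+4\log N=O(D_n).$$
By (8), the expected penalty is $O\big(\sqrt{(N\mu^2+D_n)D_n}\big)=o(N\mu^2)$. This proves (7).

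*Theorem 2.* Take $f=\bar m$, and $J=2^l$ as in the first case. There are two representations,
$$\bar{\mathbf m}=\sum_k\omega_k^*(\boldsymbol\Pi_{kl}\hat{\mathbf m}_{kl}+\mathbf Q_{kl}\boldsymbol\gamma_{kl})
=\boldsymbol\Pi_l\bar{\mathbf m}+\sum_k\omega_k^*(\mathbf I-\boldsymbol\Pi_l)\mathbf Q_{kl}\boldsymbol\gamma_{kl}.$$
We have $E|\hat{\mathbf m}_{kl}|^2\le6N\mu^2+CJ$ and $J=o(N\mu^2)$. By (8), the first representation has expected penalty at most $C\{\sqrt{N\mu^2A^2\log(dn)}+AJ\}$ for large $n$. If $d\le n$, the second has expected penalty at most $C\{\sqrt{N\mu^2(d+\log n)}+AJ\}$. Use the second when $d\le A^2\log(dn)$, in which case (4) gives $d=o(n)$. Use the first otherwise. Then (4) implies (7).

*Conclusion.* Write $f_i=f(\mathbb Z_i)$ and put $u_i=f_i1(|f_i|\le\log N)$ on $I_3$. Since $\langle f,X\rangle=\langle f,\bar m\rangle$, we have the following bounds.

- The sum $\sum_{I_2}f_iX_i$ has mean at least $(1-\eta)N\mu^2$ and variance at most $4N\mu^2$.
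- The sum $\sum_{I_3}|f_i-u_i|$ has mean at most $4N\mu^2/\log N$.
- The variable $|\mathbf u|^2$ has mean at most $(1+\eta)^2N\mu^2$ and variance at most $4N\mu^2\log^2N=o(N^2\mu^4)$.

Divide $\mathbf u$ and all coefficients by $(1+2\eta)\sqrt N\mu$. With probability tending to one, the result is feasible in (3). The criterion is positively homogeneous, so its value there is at least $\sqrt N\mu\{1-\eta-o_p(1)\}/(1+2\eta)$. Since $\eta$ is arbitrary, the lemma follows. ∎

### S.3 Proof of Theorems 1 and 2

Let $S_j$ be the sum of $w_im(\mathbb Z_i)$ over block $j$. We always have $|S_j|\le N_j$, and Lemma 2 gives $P(S_j<0)\le1/N_j$. There are $O(\log n)$ blocks, so the negative parts of the $S_j$ have total expectation $O(\log n)=o(n\mu)$.

For each fixed $j$, Lemmas 2 and 4 give $S_j\ge\{1-o_p(1)\}N_j\mu$. In particular, $\sum w_i^2=N_j$ on that block with probability tending to one. Also $\sum_{j\le T}N_j/n\to1-(2/3)^T$ and $|\mathbf w|^2\le n$. Letting $T\to\infty$ after $n\to\infty$ gives
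$$\mathbf w^\top\mathbf m\ge\{1-o_p(1)\}n\mu,\qquad|\mathbf w|^2/n\xrightarrow{P}1.$$

Let $\mathcal F_i$ be generated by all the instruments and the first $i$ pairs $(X,Y)$. By construction, $w_i$ is $\mathcal F_{i-1}$-measurable. Hence $E(\mathbf w^\top\mathbf e)^2\le n$. As $\sqrt n\mu\to\infty$, we obtain $\hat\mu/\mu\ge1-o_p(1)$.

The variables $w_i\epsilon_i/(\sigma\sqrt n)$ are martingale differences. Their conditional variances sum to $|\mathbf w|^2/n\to1$ in probability. Their conditional absolute third moments sum to at most
$$\frac{\kappa\max_i|w_i|}{\sqrt n}\le\kappa\max_{3\le N\le n}\frac{\sqrt N}{\sqrt n\log N}\to0.$$
These two facts imply that their sum is asymptotically standard normal (Hall and Heyde, 1980, Corollary 3.1). On the event $\hat\mu\ne0$, this sum equals $\sqrt n\hat\mu(\hat\beta-\beta)/\sigma$.

It follows that $(\hat\beta-\beta)/\sigma=o_p(1)$. Therefore
$$\big|\hat\sigma-|\boldsymbol\epsilon|/\sqrt n\big|\le|\hat\beta-\beta|\,|\mathbf X|/\sqrt n=o_p(\sigma).$$
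The third-moment bound gives $|\boldsymbol\epsilon|^2/(n\sigma^2)\to1$ in probability, so $\hat\sigma/\sigma\to1$ in probability.

Finally, $|\mathbf m|^2$ has mean $n\|m\|^2\to\infty$ and variance at most $n\|m\|^2$. Thus $\mathbf w^\top\mathbf m\le\sqrt n|\mathbf m|=\{1+o_p(1)\}n\|m\|$. If $\|m\|/\mu\to1$, then $\hat\mu/\mu\to1$ in probability, which gives the last assertion. ∎

### S.4 Proof of Theorem 3

We hide a small fraction of the first stage in a family whose members cannot be identified from the data. We then show that this has a fixed cost in estimating $\beta$. Let $0<\eta\le1/8$ be a small constant, depending only on $t,K,r,L$. Let $\psi(x)=\max\{-1/\eta,\min(x,1/\eta)\}$. A *sign* is a uniform variable on $\{-1,1\}$.

**Step 1: a family of first stages.** We construct a law of $\mathbb Z$, with $Z_1=(1+\zeta)/2$ for a sign $\zeta$, and functions $W_\alpha(\mathbb Z)$ indexed by $\alpha\in\mathcal A$. Each $W_\alpha$ will be $h^{-1/2}$ times a sum of $h$ independent signs that are independent of $\zeta$. The family will satisfy
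$$\|W_\alpha-W_{\alpha'}\|\ge1\quad(\alpha\ne\alpha'),\qquad\log\#\mathcal A\ge n\mu_n^2/(256K).\tag{9}$$
Given such a family, define
$$m_\alpha=\nu\{\zeta+\eta\psi(W_\alpha)\},\qquad b=E\{W_\alpha\psi(W_\alpha)\},\qquad\nu=\frac{\mu_n}{\sqrt{1+\eta^2b^2}}.$$
In each construction the optimal average will be $\bar m=\nu(\zeta+\eta bW_\alpha)$, so $\mu=\mu_n$.

Since $EW_\alpha^4\le3$, we have $E\{W_\alpha^21(|W_\alpha|>1/\eta)\}\le3\eta^2$. Hence $1-3\eta^2\le b\le1$ and $\|\psi(W_\alpha)-W_\alpha\|^2\le3\eta^2$. Consequently
$$|m_\alpha|\le2\mu_n\le\tfrac12,\qquad1\le\frac{\|m_\alpha\|^2}{\mu_n^2}\le1+6\eta^4,\qquad\|\psi(W_\alpha)-\psi(W_{\alpha'})\|\ge\tfrac12\quad(\alpha\ne\alpha').\tag{10}$$
The marginal regression on $Z_1$ is $\nu\zeta=\nu(2Z_1-1)$, which belongs to $\mathbb H(r,L)$.

*Case (a): $An^{1/(2r+1)}\ge D_n/2$.* Put $h=\lfloor A\rfloor-1\ge A/3$ and $J=\lceil n^{1/(2r+1)}\rceil$. Let $Z_2,\dots,Z_d$ be independent of each other and of $\zeta$, and uniform on $\{i/(2J):1\le i\le2J\}$. For $\alpha\in\{-1,1\}^{h\times J}$, let $\chi_{\alpha j}$ equal $\alpha_{ji}$ when $Z_{j+1}=(2i-1)/(2J)$, and $-\alpha_{ji}$ when $Z_{j+1}=2i/(2J)$. Set $W_\alpha=h^{-1/2}\sum_{j\le h}\chi_{\alpha j}$.

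By Hoeffding's inequality, a Hamming ball of radius $hJ/4$ contains at most a fraction $e^{-hJ/8}$ of the cube. Greedy selection gives a set $\mathcal A$ with mutual distances at least $hJ/4$ and $\log\#\mathcal A\ge hJ/8\ge D_n/48$. Since $\|W_\alpha-W_{\alpha'}\|^2$ is $4/(hJ)$ times the Hamming distance, (9) holds.

By symmetry, the marginal regression on $Z_{j+1}$ is $\nu\eta bh^{-1/2}\chi_{\alpha j}$ for $j\le h$, and the remaining ones vanish. Thus $\bar m$ has the stated form, with $h+1\le A\le p$ weights equal to one. This verifies (C4'). Interpolating the grid values by disjoint smooth bumps gives Hölder constants at most $C_r\eta\mu_nh^{-1/2}J^r$. Since $\mu_n^2J^{2r}/h\le6K4^r$, condition (C3) holds for small $\eta$.

*Case (b): $s\log(ed/s)>D_n/2$.* Here $d\ge s\log(ed/s)\ge n^{1/(2r+1)}$, so we may assume $d\ge50$. Put $h=\lceil s/32\rceil$, so that $h+1\le s$. Take $h$ disjoint subsets of $\{2,\dots,d\}$, each of size $M=\lfloor(d-1)/h\rfloor$. Let $\alpha$ select one index from each subset. For signs $\chi_2,\dots,\chi_d$, independent of each other and of $\zeta$, set $W_\alpha=h^{-1/2}\sum_{k\in\alpha}\chi_k$.

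A Hamming ball of radius $h/2$ contains at most $2^hM^{h/2}$ selections. Hence there are at least $(M/4)^{h/2}$ selections with mutual distances at least $h/2$. If $h=1$, then $M/4\ge\sqrt{ed}$. If $h>1$, then $h\le s/16$ and $M\ge14d/s$. In both cases $M/4\ge\sqrt{ed/s}$, so $\log\#\mathcal A\ge D_n/256$. Since $\|W_\alpha-W_{\alpha'}\|^2$ is $2/h$ times the Hamming distance, (9) holds.

For the class defined by (C4'), let $Z_k=(1+\chi_k)/2$. The marginal regressions are $\nu\eta bh^{-1/2}\chi_k1(k\in\alpha)$. The optimal average has $h+1\le s\le A$ weights equal to one.

For the class defined by (C4), let $Z_k=(2+\zeta+\chi_k)/4$. Reversing all signs shows that the marginal regression is an odd function of $\zeta+\chi_k\in\{-2,0,2\}$. It is therefore linear, and equals
$$\frac\nu2\{1+\eta bh^{-1/2}1(k\in\alpha)\}(\zeta+\chi_k).$$
Together with $\nu\zeta$, these functions span $\zeta,\chi_2,\dots,\chi_d$, so $\bar m$ has the stated form. Its weights are
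$$\omega_1^*=1-\eta b\sqrt h,\qquad\omega_k^*=\frac{2\eta b}{\sqrt h+\eta b}\,1(k\in\alpha)\quad(k\ge2).$$
At most $h+1\le p$ of them are nonzero, and $\|\boldsymbol\omega^*\|_1\le1+3\eta\sqrt h\le1+3\eta A\le A$. In both versions the marginal regressions are linear in $Z_k$ with slope at most $4\nu\le L$, so (C3) holds.

In all cases, complete the model by
$$X=m_\alpha+e,\qquad Y=\beta m_\alpha+e',$$
where $e\sim N(0,1/2)$, $e'\sim N(0,1)$ and $\mathbb Z$ are independent. Then $\epsilon=e'-\beta e$ and $\sigma^2=1+\beta^2/2$. Conditions (C1) and (C2) hold, so every such law belongs to $\mathcal P_n$.

**Step 2: the first stage cannot be learned.** Put $c_1=\min\{1/(256K),10^{-5}\}$, and keep only $\lfloor\exp(c_1n\mu_n^2)\rfloor$ elements of $\mathcal A$. For i.i.d. nonnegative $T_i$, Chernoff's method and $e^{-x}\le1-x+x^2/2$ give
$$P\Big(n^{-1}\sum_iT_i\le ET_1/2\Big)\le\exp\{-n(ET_1)^2/(8ET_1^2)\}.$$
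Apply this to $T=\{\psi(W_\alpha)-\psi(W_{\alpha'})\}^2$, for which $ET\ge1/4$ and $ET^2\le48$. The right side is at most $e^{-n/6144}$. A union bound and $\nu^2\ge\mu_n^2/2$ show that, with probability tending to one,
$$|\mathbf m_\alpha-\mathbf m_{\alpha'}|\ge\eta\sqrt n\mu_n/4\quad\text{for all }\alpha\ne\alpha'.\tag{11}$$

Now let $\alpha$ be uniform on $\mathcal A$, and let $\alpha'$ be a conditionally independent draw from its posterior given $(\mathbf X,\mathbf Z)$. The mutual information $\mathcal I$ between $\alpha$ and $(\mathbf X,\mathbf Z)$ is at most the average Kullback–Leibler divergence from the model with first stage $\nu\zeta$. Hence $\mathcal I\le n\mu_n^2\eta^2$. For $\eta^2\le c_1/4$, Fano's inequality gives
$$P(\alpha'\ne\alpha)\ge1-\frac{\mathcal I+\log2}{\log\#\mathcal A}\ge\frac34-o(1).\tag{12}$$

**Step 3: testing two values of $\beta$.** Put $\beta_1=2t(1+\eta^4)/(\sqrt n\mu_n)$. For $\mathbf Y\sim N(0,\mathbf I)$ and fixed vectors $\mathbf a,\mathbf a'$, define
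$$\mathcal L(\mathbf a)=\exp(\mathbf a^\top\mathbf Y-|\mathbf a|^2/2),\qquad H(\mathbf a,\mathbf a')=E\min\Big\{1,\frac{\mathcal L(\mathbf a)+\mathcal L(\mathbf a')}2\Big\}.$$
Take $\mathbf a=\beta_1\mathbf m_\alpha$ and $\mathbf a'=\beta_1\mathbf m_{\alpha'}$. Under $\beta=0$, the vector $\mathbf Y$ is standard normal and independent of $(\alpha,\alpha',\mathbf X,\mathbf Z)$. Also, $\alpha$ and $\alpha'$ are exchangeable given the data. For any test $\varphi$ of $\beta=0$ against $\beta=\beta_1$, the sum of the error probabilities, averaged over $\alpha$, is therefore
$$E\Big[\varphi+(1-\varphi)\frac{\mathcal L(\mathbf a)+\mathcal L(\mathbf a')}2\Big]\ge EH(\mathbf a,\mathbf a').\tag{13}$$

Let $\tau=\sqrt n\beta_1\|m_\alpha\|$, which does not depend on $\alpha$. By (10), $2t\le\tau\le2t(1+5\eta^4)$. The pairs $(\alpha,\mathbf Z)$ and $(\alpha',\mathbf Z)$ have the same law. Chebyshev's inequality thus shows that $|\mathbf a|$ and $|\mathbf a'|$ equal $\tau+o_p(1)$. It also shows that $|\mathbf a-\mathbf a'|\le\beta_1\nu\eta(|\mathbf W_\alpha|+|\mathbf W_{\alpha'}|)\le t$ with probability tending to one.

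The function $H$ is bounded and Lipschitz, because $E|\mathcal L(\mathbf a)-\mathcal L(\mathbf a')|\le|\mathbf a-\mathbf a'|$ by Pinsker's inequality. So we may rescale both vectors to length exactly $\tau$, changing $EH$ by $o(1)$. After rescaling, put $v=|\mathbf a-\mathbf a'|/2$. By (11) and (12), $t\eta/5\le v\le t$ with probability at least $3/4-o(1)$.

For fixed vectors of length $\tau$, we have $E\min\{1,\mathcal L(\mathbf a)\}=2\Phi(-\tau/2)$. By concavity, $H\ge2\Phi(-\tau/2)$. To bound the gap, write
$$\log\mathcal L(\mathbf a)=G_1+G_2,\qquad\log\mathcal L(\mathbf a')=G_1-G_2,$$
where $G_1\sim N(-\tau^2/2,\tau^2-v^2)$ and $G_2\sim N(0,v^2)$ are independent. If $0<v\le t$, the event $\{|G_1|\le v,\ G_2\ge2v\}$ has probability at least $c_tv$. Here and below, $c_t$ and $C_t$ denote positive constants depending only on $t$. On that event $\mathcal L(\mathbf a)\ge e^v$ and $\mathcal L(\mathbf a')\le e^{-v}$. The pointwise gap in the concavity inequality is then
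$$\tfrac12\min\{\mathcal L(\mathbf a)-1,\ 1-\mathcal L(\mathbf a')\}\ge\tfrac12(1-e^{-v}).$$
Hence $H\ge2\Phi(-\tau/2)+c_tv^2$ for such $v$. For sufficiently small $\eta$, the error sum (13) is consequently at least
$$2\Phi(-t)-C_t\eta^4+c_t\eta^2-o(1)\ge2\Phi(-t)+\delta-o(1)\tag{14}$$
with $\delta>0$, uniformly over tests.

**Step 4: from testing to estimation.** Put $\beta_j=j\beta_1$ for a fixed integer $j\ge0$. Given $\mathbb Z$, the vector $(\sqrt2X,Y)$ is normal with mean $(\sqrt2,\beta)m_\alpha$ and identity covariance. Apply the rotation that takes $(\sqrt2,\beta_j)$ to the first axis, as is usual in Gaussian IV models (Moreira, 2003). The mean becomes
$$\frac{\big(2+\beta_j\beta,\ \sqrt2(\beta-\beta_j)\big)}{\sqrt{2+\beta_j^2}}\,m_\alpha.$$
For $\beta\in\{\beta_j,\beta_{j+1}\}$, this equals $\{(\sqrt2,\beta-\beta_j)+O(\beta_1^2)\}m_\alpha$. Moreover $\beta_1^2|\mathbf m_\alpha|\le2\beta_1^2\sqrt n\mu_n\to0$. So the rotated samples under $\beta_j$ and $\beta_{j+1}$ are within $o(1)$, in total variation and uniformly in $\alpha$, of the original samples under $0$ and $\beta_1$. Bound (14) therefore also holds for testing $\beta_j$ against $\beta_{j+1}$.

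Apply it to the tests $1\{\tilde\beta>(j+1/2)\beta_1\}$ for $j=0,\dots,T-1$, and add the results. With $P_j$ denoting the law under $\beta_j$ averaged over $\alpha$,
$$\sum_{j=0}^TP_j(|\tilde\beta-\beta_j|\ge\beta_1/2)\ge T\{2\Phi(-t)+\delta\}-o(1).$$
At these parameter values $\sigma\to1$, so $\sqrt n\mu_n\beta_1/2=t(1+\eta^4)>t\sigma$ for large $n$. If $\pi_n$ is the infimum in (5), the left side is thus at most $(T+1)(1-\pi_n)$. Letting $n\to\infty$ and then $T\to\infty$ proves (5). ∎

### S.5 Proof of Proposition 1

Use the construction of Case (a) with $h=p-1$ and $J=\lceil J_0\rceil$, where $J_0=(nA^2/p^2)^{1/(2r+1)}\ge1$. Then $\log\#\mathcal A\ge pJ_0/16\ge n\mu_n^2/(16K)$, so (9) holds.

Take $f=\bar m$. Its first component has Hölder constant at most $L$. Since $p\mu_n^2J_0^{2r}\le KA^2$, the other constants sum to at most
$$C_r\eta\mu_n\sqrt hJ^r\le C_r2^r\eta\sqrt KA\le(A-1)L$$
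for small $\eta$. The constructed laws therefore belong to $\mathcal Q_n$, and Steps 2 to 4 apply unchanged. ∎
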